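# Over-Deletion Calibration Certifies Unlearning with Optimally Few Training Runs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximity-based certified unlearning scales its noise to the distance between the trained and retrained models, and estimates that distance from a few coupled training runs. The certificate is only as reliable as this estimate. We ask how many runs are needed for an $(\varepsilon,\delta)$ guarantee that assumes nothing about the learner. Suppose a request removes each record with probability $\alpha$. Calibrating on deletions of the same rate takes $\Omega(1/\delta)$ runs. We propose to calibrate at a larger rate $\beta$, and prove that the optimal number of runs is then $\Theta(\delta^{-\log\beta/\log\alpha})$. For 10% requests, ten runs at 75% deletion contribute less than $10^{-5}$ to $\delta$, at an additive cost of $4.4$ in $\varepsilon$. The main tool is a dimension-free inequality of Kruskal–Katona type for events that need not be monotone.

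## 1 Introduction

Certified unlearning asks that a model, after a deletion request, be indistinguishable from one produced without the deleted records. Noisy fine-tuning (NFT) achieves this for arbitrary losses, but its noise scales with a worst-case bound on the model norm [11]. Dolgova and Stich [5] replace that bound by $\Delta(\rho)$, a radius that the distance between coupled full-data and retained-data runs exceeds with probability at most $\rho$. For random 10% deletion, they estimate it from ten coupled pairs trained before any request arrives.

Their certificate is explicitly conditional on this estimate. Removing the condition adds $\rho$ to $\delta$, and ten samples say little about small $\rho$. For a continuous distribution, an eleventh distance exceeds the first ten with probability $1/11$, while the target is $\delta=10^{-5}$. This raises a basic question: *how many training runs does a certificate cost if nothing is assumed about the learner?*

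One might expect $1/\delta$, since an event of probability $\delta$ has to be ruled out. We show that far fewer runs suffice after two changes. The calibration runs delete *more* data than the request will, and the output is compared with a reference trained on a random part of the retained data. A rare failure at the request rate then forces a much more frequent failure at the calibration rate. Our contributions are as follows.

- **Method.** We introduce over-deletion calibration, a wrapper around NFT, Block-wise NFT or output perturbation that leaves training unchanged.
- **Certification.** With $m$ runs, the wrapper adds $O(m^{-r})$ to $\delta$, where $r=\log\alpha/\log\beta$. This holds for every learner, dataset and dimension. Estimates based on order statistics [5, 16] have $r=1$.
- **Optimality.** We prove a matching lower bound for all adaptive black-box schemes, all references and all $\varepsilon$. Neither of the two changes helps without the other.
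- **Thinning inequality.** We extend a classical comparison of product measures from increasing events to arbitrary events, with no loss in the exponent.

Together, these results determine up to constants how the amount of deletion that a learner tolerates governs the cost of certifying it.

## 2 Preliminaries and Problem Statement

**Setup.** A dataset $\mathcal D$ is a finite set of $n$ records. A learner $\mathcal A$ is an arbitrary map from datasets to $\mathbb R^d$, and $\hat{\mathbf x}=\mathcal A(\mathcal D)$. All runs are coupled through one training seed, which we fix. A request splits $\mathcal D$ into a forget set $\mathcal D_f$ and a retained set $\mathcal D_r$.

The *thinning* $\mathcal T_p(\mathcal D)$ deletes each record independently with probability $p$. For a request rate $\alpha$ and a calibration rate $\beta$ with $0<\alpha\le\beta<1$, put

$$
r=\frac{\log\alpha}{\log\beta},\qquad \tau=\frac{\beta-\alpha}{1-\alpha}.
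$$

Then $\mathcal T_\tau(\mathcal T_\alpha(\mathcal D))$ has the law of $\mathcal T_\beta(\mathcal D)$. For two laws, let

$$
\mathsf H_\varepsilon(P,P')=\sup_O\max\{P(O)-e^\varepsilon P'(O),\;P'(O)-e^\varepsilon P(O)\}.
$$

This quantity is jointly convex, so our guarantees for each fixed seed also hold for a random seed.

**Definition 2.1 (Certification at rate $\alpha$).** A mechanism $\mathcal U$ is *$(\varepsilon,\delta)$-certified at rate $\alpha$* for $\mathcal A$ if there is a randomized reference $\bar{\mathcal A}$ such that, for every $\mathcal D$,

$$
\mathbb E_{\mathcal D_r\sim\mathcal T_\alpha(\mathcal D)}\;\mathsf H_\varepsilon\big(\mathcal U(\hat{\mathbf x},\mathcal D,\mathcal D_f),\;\bar{\mathcal A}(\mathcal D_r)\big)\le\delta .
$$

This is the definition of [11], with $\delta$ averaged over the random request. The observer may know the dataset and the request, while the reference sees only $\mathcal D_r$.

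**Definition 2.2 (Noisy phase).** A randomized map $\mathcal N$ is an *$(\varepsilon_0,\delta_0)$ noisy phase of radius $\Delta$* if, for every $\mathcal D_r$,

$$
\|\mathbf x-\mathbf x'\|\le\Delta\quad\Longrightarrow\quad\mathsf H_{\varepsilon_0}\big(\mathcal N(\mathbf x,\mathcal D_r),\mathcal N(\mathbf x',\mathcal D_r)\big)\le\delta_0 .
$$

With enough noise, Gaussian output perturbation, NFT [11] and Block-wise NFT [5] are examples. Each may be followed by ordinary fine-tuning on $\mathcal D_r$. The radius $\Delta$ is fixed in advance, for instance from the noise level that the architecture tolerates.

**Definition 2.3 (Calibration scheme).** An *$m$-run scheme* receives $\mathcal D$ and $\hat{\mathbf x}$, and accesses $\mathcal A$ only by calling it on subsets of $\mathcal D$. It makes at most $m$ calls before the request, possibly adaptively. After the request it may make any number of calls, and it outputs a model.

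- The scheme is *$(\varepsilon,\delta)$-sound* if it is $(\varepsilon,\delta)$-certified at rate $\alpha$ for every learner.
- A pair $(\mathcal A,\mathcal D)$ is *$\beta$-stable* if $\|\mathcal A(S)-\hat{\mathbf x}\|\le\Delta$ for all $S\subseteq\mathcal D$ with $|\mathcal D\setminus S|\le\beta n+n^{2/3}$.
- The scheme is *$\beta$-responsive* if there are $R,n_0<\infty$ with the following property. For every $\beta$-stable pair with $n\ge n_0$ and every request, with probability at least $1/2$ it makes no call after the request and outputs a point within $R$ of $\hat{\mathbf x}$.

Responsiveness is a weak requirement. It excludes schemes that always retrain or that discard the model. We write $m^\star$ for the least $m\ge1$ at which a sound and responsive scheme exists.

## 3 Algorithm Motivation

There are two separate obstacles to cheap calibration, and each suggests one part of our method. The proofs are in Appendix B.

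### 3.1 The retrained model is an expensive reference

The reference in [5, 11] applies the noisy phase to the retrained model. This choice alone forces a cost of order $1/\delta$.

**Theorem 3.1 (Retrained reference).** Consider a $\beta$-responsive $m$-run scheme. Suppose it is $(\varepsilon,\delta)$-sound with references of the form $\bar{\mathcal A}(\mathcal D_r)=\mathcal N(\mathcal A(\mathcal D_r),\mathcal D_r)$, where $\mathcal N$ does not depend on $\mathcal A$. Then

$$
\delta\ge\frac1{40(m+1)} .
$$

**Interpretation.** A learner may behave badly on a sparse, unstructured family of datasets. Calibration cannot find this family, but the retrained model occasionally lands in it. A reference that subsamples the retained data averages over such accidents.

### 3.2 Necessity of larger deletions

**Theorem 3.2 (Arbitrary reference).** Every $(\varepsilon,\delta)$-sound, $\beta$-responsive $m$-run scheme with $m\ge1$ satisfies

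$$
m\;\ge\;\frac\beta4\,(8\delta)^{-1/r}.
$$

**Intuition.** Suppose the model depends on a feature carried by $j$ records, any one of which suffices to learn it. A request removes all of them with probability $\alpha^j$, and the feature must then be forgotten. A calibration run removes all of them with probability $\beta^j$. The feature goes unnoticed when $\beta^j\approx1/m$, which gives $\delta\gtrsim\alpha^j\approx m^{-r}$.

**Implication.** At $\beta=\alpha$, no reference avoids $\Omega(1/\delta)$ runs. For $\beta>\alpha$ the bound is much smaller. We show next that, up to constants, no learner is harder to certify than this example.

**Remark 3.3.** The proof exhibits individual requests with $\mathsf H_\varepsilon\ge1/8$. Some randomness in the request is therefore necessary when $m$ does not grow with $n$.

## 4 Algorithm

From now on $\alpha<\beta$, and we set $\kappa=1/(\tau(1-\tau))$.

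### 4.1 Over-deletion calibration

> **Algorithm 1: Over-deletion calibration**
>
> **Require:** an $(\varepsilon_0,\delta_0)$ noisy phase $\mathcal N$ of radius $\Delta$, a number of runs $m$, and $0<\eta\le1/(16\kappa)$. Set $\varepsilon=\varepsilon_0+\log(1/\eta)$.
>
> *Before the request*
> 1. Draw $S_1,\dots,S_m\sim\mathcal T_\beta(\mathcal D)$ independently.
> 2. Record **pass** if $\|\mathcal A(S_j)-\hat{\mathbf x}\|\le\Delta$ for every $j$.
>
> *After the request*
>
> 3. If calibration passed, then with probability $1-e^{-\varepsilon}$ return $\mathcal N(\hat{\mathbf x},\mathcal D_r)$.
> 4. In all remaining cases, draw $S\sim\mathcal T_\tau(\mathcal D_r)$ and return $\mathcal N(\mathcal A(S),\mathcal D_r)$.

Step 4 is both the fallback and the reference. The outcome of calibration depends on the forget set, but it affects the output only by choosing between two laws that we show to be close. Only the returned model is released.

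### 4.2 Theoretical guarantees

**Theorem 4.1 (Explicit certificate).** Algorithm 1 is $(\varepsilon,\delta_0+\delta_{\rm cal})$-sound, where

$$
\delta_{\rm cal}=\frac{1}{(1-\kappa\eta)^r}\cdot\frac{r^r\,m^m}{(r+m)^{r+m}}\;\le\;\Big(\frac{16\,r}{15\,e\,m}\Big)^r .
$$

The term $\log(1/\eta)$ is modest at large budgets but excludes small $\varepsilon$. A different reference removes both this term and the random fallback in Step 3.

**Theorem 4.2 (Every budget).** There is $C=C(\alpha,\beta)$ with the following property. For any $(\varepsilon,\delta_0)$ noisy phase $\mathcal N$ of radius $2\Delta$, there is an $(\varepsilon,\delta_0+Cm^{-r})$-sound scheme that runs Steps 1–2 and returns $\mathcal N(\hat{\mathbf x},\mathcal D_r)$ whenever calibration passes.

**Corollary 4.3 (Optimal number of runs).** For all $\varepsilon>0$, $\delta\in(0,1)$ and $d\ge1$,

$$
m^\star=\Theta\big(\delta^{-\log\beta/\log\alpha}\big),
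$$

with constants depending only on $\alpha$ and $\beta$.

### 4.3 Proof sketch of Theorems 4.1 and 4.2

Encode a deletion by a vector in $\{0,1\}^n$, with $1$ meaning deleted. Let $\mu_p$ be the product Bernoulli$(p)$ measure. A request is $X\sim\mu_\alpha$, and thinning it gives $X\vee Z$ with an independent $Z\sim\mu_\tau$. For a family $\mathcal B\subseteq\{0,1\}^n$ of bad deletions, put

$$
g(X)=\Pr\nolimits_Z[X\vee Z\in\mathcal B].
$$

Call $X$ *$K$-safe* if there is a set $I$ of at most $K$ retained indices such that, for every set $I'$ of at most $K$ retained indices,

$$
\Pr\nolimits_Z\big[X\vee Z\in\mathcal B\;\big|\;Z_i=0\text{ for all }i\in I\cup I'\big]<\tfrac12 .
$$

**Theorem 4.4 (Thinning inequality).** There are $K\in\mathbb N$ and $\phi>0$, depending only on $\alpha,\beta$, such that the following hold for every $n$ and every $\mathcal B\subseteq\{0,1\}^n$.

(a) If $0\le\eta\le1/(16\kappa)$, then $\mu_\alpha(g\ge1-\eta)\le\big(\mu_\beta(\mathcal B)/(1-\kappa\eta)\big)^r$.

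(b) $\mu_\alpha(X\text{ is not }K\text{-safe})\le\big(\mu_\beta(\mathcal B)/\phi\big)^r$.

For increasing $\mathcal B$ and $\eta=0$, part (a) is the classical inequality $\mu_\alpha(\mathcal B)\le\mu_\beta(\mathcal B)^r$ [7].

We apply the theorem to the deletions that move the model by more than $\Delta$. If they have probability $\rho$ at rate $\beta$, calibration passes with probability $(1-\rho)^m$, and a request is harmful with probability $O(\rho^r)$. The product is $O(m^{-r})$ for every $\rho$.

To prove Theorem 4.4, we condition on a harmful request and reveal its coordinates one at a time. This produces a change of measure whose logarithm, given the request, is *linear* in $Z$. A data processing inequality controls its mean with the sharp exponent. What remains is an estimate for a weighted sum of independent bits. Appendices C and D give the full proofs.

**Remark 4.5.** Part (a) fails for $\eta\ge1-\tau$, even up to a constant. For $\mathcal B=\{Y:Y_1=\dots=Y_j=1\}$, the left side is at least $j(1-\alpha)\alpha^{j-1}$, whereas $\mu_\beta(\mathcal B)^r=\alpha^j$. This is why part (b) protects a few records from thinning.

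### 4.4 Fixed-size requests

Suppose the request is a uniform subset of size $\alpha n-t$, with $t\ge0$ and $n$ public. The scheme and the reference can each draw $b\sim\mathrm{Bin}(n,\alpha)$ and first delete $(b-|\mathcal D_f|)_+$ further uniformly chosen records. By Hoeffding's inequality, the padded request is within total variation $e^{-2t^2/n}$ of $\mu_\alpha$. By convexity, both guarantees continue to hold with this amount added to $\delta$.

## 5 Numerical Evaluation

The table evaluates Theorem 4.1 at $\alpha=0.1$ and $\eta=1/(16\kappa)$. The first row uses the retrained reference at the request rate, for which the corresponding term is $\max_\rho\rho(1-\rho)^m$. These are values of the bounds; we ran no training experiments.

| $\beta$ | $r$ | $\delta_{\rm cal}$ with 10 runs | Runs sufficient for $\delta_{\rm cal}\le10^{-5}$ | $\varepsilon-\varepsilon_0$ |
|---|---|---|---|---|
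| 0.10 | 1 | $3.5\times10^{-2}$ | 36,800 | 0 |
| 0.30 | 1.91 | $6.0\times10^{-3}$ | 309 | 4.53 |
| 0.50 | 3.32 | $7.0\times10^{-4}$ | 41 | 4.17 |
| 0.75 | 8.00 | $7.2\times10^{-6}$ | 10 | 4.38 |

**The price of fewer runs.** For calibration to pass, $\Delta$ must cover the effect of the larger deletion, which usually means more noise. For an empirical mean, the root-mean-square displacement is asymptotically proportional to $\sqrt{\beta/(1-\beta)}$. Relative to the first row, it grows by factors of about $2$, $3$ and $5.2$. Theorem 3.2 shows that any black-box scheme must likewise demand stability under larger deletions in exchange for fewer runs.

## 6 Conclusion

An empirical proximity estimate can be turned into a certificate for random requests without any assumption on training. The optimal cost is $\Theta(\delta^{-\log\beta/\log\alpha})$ runs. Improving on $1/\delta$ requires both larger calibration deletions and a reference other than the retrained model.

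The guarantee covers the released model, and not the running time or the stored calibration outcome. It does not cover classwise or adversarial requests. The fallback of Algorithm 1 is a single training run, but that of Theorem 4.2 examines all subsets of the retained data. Whether the optimal order can be reached at small $\varepsilon$ with a cheap fallback remains open.

## Appendix A. Related work

**Sensitivity in certified unlearning.** Our question comes from the calibration protocol of [5], and the freedom to choose the reference is part of the definition in [11]. Later work reduces noise through sensitivity bounds tailored to the retained set [9] or the deleted point [4]. We study what can be certified when the learner can only be run.

**Black-box privacy and stability.** The closest precursor is sensitivity sampling [16], which uses order statistics to obtain random differential privacy [8]. Its number of runs is at least of the order of the inverse failure probability. Limits on black-box stability tests appear in [10].

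Testing a proposed radius follows propose–test–release [6]. Subsampling and majority aggregation are established routes to stability [15, 17, 19], and the centre in Appendix D is a variant of the aggregators of [15]. Black-box privacy wrappers [13, 18] trade the number of calls against the number of deleted records, and Theorem 3.2 uses a hidden-set construction in the spirit of their lower bounds. Those wrappers protect an arbitrary single record. We protect a random constant fraction of the records, with a number of runs independent of $n$.

**Inequalities on product spaces.** The map $\mathbf 1_{\mathcal B}\mapsto g$ is a one-sided noise operator, studied for robust threshold theorems in [12]. Theorem 4.4 is an image-size bound for the Z-channel. General bounds of this kind lose a factor that grows with $n$ [2, 14]. Hypercontractivity [1] gives dimension-free bounds for every exponent below $r$. To our knowledge, the endpoint bounds of Theorem 4.4 are new. The inequality $G\ge0$ in Lemma C.1 is a strong data processing inequality of a standard kind [1, 3], and we claim no novelty for it.

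## Appendix B. Proofs of the lower bounds

Let $R$ be the radius in Definition 2.3, and put $L=\lceil8e^\varepsilon\rceil$. Choose disjoint closed balls $O_\ell$ of radius $R$ with centres $\mathbf z_\ell$, indexed by $\ell\in\mathbb Z_L$. Any law $\bar P$ has $\sum_\ell\bar P(O_\ell)\le1$. Hence, for any laws $P_\ell$,

$$
\frac1L\sum_\ell\mathsf H_\varepsilon(P_\ell,\bar P)\;\ge\;\frac1L\sum_\ell P_\ell(O_\ell)-\frac18 . \tag{1}
$$

### B.1 Proof of Theorem 3.1

Fix a dataset $\mathcal D$ of large size $n$, and put $\theta=1/(5(m+1))$. Form a random family $\mathcal C$ by including each subset of $\mathcal D$ independently with probability $\theta$. Let $\mathcal A_{\ell,\mathcal C}$ return $\mathbf 0$ on $\mathcal C$ and $\mathbf z_\ell$ elsewhere.

Condition on $\mathcal D_r\in\mathcal C$, which has probability $\theta$. The request keeps its law, and every other subset still lies in $\mathcal C$ with probability $\theta$. The reference is now $\mathcal N(\mathbf 0,\mathcal D_r)$ for every $\ell$.

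Using the same coins, compare the scheme's run with its run on the constant learner $\mathbf z_\ell$. That learner is $\beta$-stable, so with probability at least $1/2$ the comparison run ends in $O_\ell$ with no call after the request.

Count the computation of $\hat{\mathbf x}$ as one more call. Before the request, the comparison run then makes at most $m+1$ calls, which are independent of $(\mathcal C,\mathcal D_r)$. One of them lies in $\mathcal C$ with probability at most

$$
(m+1)\big(\theta+\max(\alpha,1-\alpha)^n\big),
$$

which is at most $1/4$ for large $n$. If none does, the two runs agree up to the first call after the request. The actual output therefore lies in $O_\ell$ with conditional probability at least $1/4$.

Average the soundness inequality over $\ell$ and $\mathcal C$, and apply (1) on the event $\mathcal D_r\in\mathcal C$. This gives $\delta\ge\theta(1/4-1/8)=1/(40(m+1))$. ∎

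### B.2 Proof of Theorem 3.2

Let $j=\lfloor\log(4m)/\log(1/\beta)\rfloor+1$, so that

$$
m\beta^j<\tfrac14,\qquad \alpha^j\ge\alpha(4m)^{-r}.
$$

Put $b_n=\beta n+n^{2/3}$, and take $n\ge\max(n_0,j)$ so large that $m(b_n/n)^j\le1/4$. Records are pairs in $[n]\times\mathbb Z_L$. For $u\in\mathbb Z_L^n$, write $\mathcal D_u=\{(i,u_i):i\in[n]\}$.

Draw independently a uniform $j$-subset $J\subseteq[n]$ and a uniform key $v\in\mathbb Z_L^n$. Define the learner $\mathcal A_{J,v}$ as follows.

- If $|S|<n-b_n$, or $S$ has no record with index in $J$, it returns $\mathbf 0$.
- Otherwise it takes the lexicographically first $(i,a)\in S$ with $i\in J$ and returns $\mathbf z_{a-v_i}$.

Consider the $L$ datasets $\mathcal D^\ell=\mathcal D_{v+\ell\mathbf 1_J}$, and delete the same random set of indices from each. Condition on this set containing $J$. The event has probability $\alpha^j$, and conditioning on it does not change the law of $(J,v)$. All $L$ retained sets now coincide, so they share one reference law.

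Fix $\ell$. Compare the scheme's run on $\mathcal D^\ell$ with its run for the learner that returns $\mathbf z_\ell$ when $|S|\ge n-b_n$ and $\mathbf 0$ otherwise. This learner is $\beta$-stable on $\mathcal D^\ell$. For every request, the comparison run thus ends in $O_\ell$, with no call after the request, with probability at least $1/2$.

The dataset $\mathcal D^\ell$ is independent of $J$, and so are the calls that the comparison run makes before the request. On a subset of $\mathcal D^\ell$, the two learners can differ only if the subset omits at most $b_n$ indices and these include all of $J$. For each call this has probability at most $(b_n/n)^j$. The actual output therefore lies in $O_\ell$ with conditional probability at least $1/4$.

Averaging soundness over $(J,v,\ell)$ and applying (1) gives

$$
\delta\ge\frac{\alpha^j}8\ge\frac\alpha8(4m)^{-r}.
$$

Since $\alpha^{1/r}=\beta$, this is the claim. ∎

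## Appendix C. Proof of Theorem 4.4

Write $s=1/r\in(0,1)$, and let $\mathrm{kl}(\cdot\|\cdot)$ be the relative entropy between Bernoulli laws. Define

$$
q(p)=\tau+(1-\tau)p,\qquad w(p)=\log\frac{q(p)(1-\beta)}{\beta(1-q(p))},\qquad h(t)=\min(t^2,|t|).
$$

We have $q(\alpha)=\beta$. The function $w$ is finite and increasing on $[0,1)$, with $w(\alpha)=0$. Put $b=\max(1,-w(0))$. At $p=1$ we read $(1-p)h(w(p))$ as $0$.

### C.1 One coordinate

**Lemma C.1.** There is $c=c(\alpha,\beta)>0$ such that, for all $p\in[0,1]$,

$$
G(p):=s\,\mathrm{kl}(p\|\alpha)-\mathrm{kl}(q(p)\|\beta)\;\ge\;c\,(1-p)\,h(w(p)).
$$

*Proof.* We have $G(\alpha)=G'(\alpha)=0$ and $G(1)=s\log(1/\alpha)-\log(1/\beta)=0$. Since $1-q(p)=(1-\tau)(1-p)$,

$$
G''(p)=\frac{s\tau-(1-s)(1-\tau)p}{p(1-p)\,q(p)} .
$$

The numerator is decreasing, and its only zero is $p^*=s\tau/((1-s)(1-\tau))$. Applying Rolle's theorem twice shows that $G''$ vanishes in $(\alpha,1)$, so $\alpha<p^*<1$.

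Thus $G$ is strictly convex on $[0,p^*]$, where it is positive except at $\alpha$. It is concave on $[p^*,1]$, and hence positive on $[p^*,1)$. Moreover $G''(\alpha)>0$, and $p^*<1$ is equivalent to $1-\tau-s>0$.

Consider the ratio $G(p)/\big((1-p)h(w(p))\big)$. It is continuous and positive on $[0,1)\setminus\{\alpha\}$. It has a finite positive limit at $\alpha$, because $G''(\alpha)>0$ and $w'(\alpha)>0$. As $p\to1$,

$$
G(p)=(1-\tau-s)(1-p)\log\tfrac1{1-p}+O(1-p),\qquad w(p)=\log\tfrac1{1-p}+O(1),
$$

so the ratio tends to $1-\tau-s>0$. By compactness, it has a positive lower bound $c$. ∎

### C.2 Reduction to a weighted sum of bits

For a request $X$ and real weights $(w_i)_{i:X_i=0}$, write

$$
W=\sum_{i:X_i=0}w_i(Z_i-\tau),\qquad H=\sum_{i:X_i=0}h(w_i).
$$

**Lemma C.2.** Let $E\subseteq\{0,1\}^n$ and $\phi>0$. Suppose that, for every $X\in E$ and all weights $w_i\ge-b$,

$$
\mathbb E_Z\big[\mathbf 1_{\mathcal B}(X\vee Z)\,e^{-W}\big]\ge\phi\,e^{-cH}. \tag{2}
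$$

Then $\mu_\alpha(E)\le(\mu_\beta(\mathcal B)/\phi)^r$.

*Proof.* Assume $E\ne\varnothing$. Let $X\sim\mu_\alpha(\cdot\mid E)$ and $Z\sim\mu_\tau$ be independent, and put $Y=X\vee Z$. Define

$$
p_i=\Pr[X_i=1\mid X_{<i}],\qquad q_i=q(p_i).
$$

Given $(X_{<i},Z_{<i})$, the bit $Y_i$ is Bernoulli$(q_i)$. Set

$$
M=\sum_{i:Y_i=1}\log\frac{q_i}\beta+\sum_{i:Y_i=0}\log\frac{1-q_i}{1-\beta}.
$$

This is almost surely finite, because $X_i=0$ almost surely implies $p_i<1$.

*Change of measure.* Fix $y\in\{0,1\}^n$. With the convention $0/0=0$,

$$
\mathbf 1\{Y=y\}\,e^{-M}=\mu_\beta(y)\prod_{i=1}^n\frac{\mathbf 1\{Y_i=y_i\}}{\Pr[Y_i=y_i\mid X_{<i},Z_{<i}]} .
$$

Each factor has conditional mean at most one given the past, so the product has mean at most one. Summing over $y\in\mathcal B$ gives

$$
\mathbb E\big[\mathbf 1_{\mathcal B}(Y)e^{-M}\big]\le\mu_\beta(\mathcal B). \tag{3}
$$

*Linearity.* The $q_i$ depend only on $X$. Also, $Y_i=1$ when $X_i=1$, and $Y_i=Z_i$ when $X_i=0$. With $\bar M=\mathbb E[M\mid X]$, it follows that $M=\bar M+W$ for the weights $w_i=w(p_i)\ge-b$.

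*The mean.* Conditioning the $i$-th terms on $X_{<i}$ and using Lemma C.1 gives

$$
\mathbb E[\bar M+cH]=\sum_i\mathbb E\big[\mathrm{kl}(q_i\|\beta)+c(1-p_i)h(w(p_i))\big]\le s\sum_i\mathbb E\,\mathrm{kl}(p_i\|\alpha).
$$

By the chain rule, the last sum is the relative entropy of $\mu_\alpha(\cdot\mid E)$ with respect to $\mu_\alpha$, which equals $\log(1/\mu_\alpha(E))$.

Combining (3), (2) and Jensen's inequality,

$$
\mu_\beta(\mathcal B)\ge\mathbb E\Big[e^{-\bar M}\,\mathbb E_Z\big[\mathbf 1_{\mathcal B}(Y)e^{-W}\big]\Big]\ge\phi\,\mathbb E\,e^{-\bar M-cH}\ge\phi\,\mu_\alpha(E)^s. \qquad ∎
$$

### C.3 Proof of part (a)

Fix $X$ with $g(X)\ge1-\eta$, and fix any weights. Let $A$ be the event $X\vee Z\in\mathcal B$. By Lemma C.2, it suffices to prove

$$
\mathbb E[\mathbf 1_Ae^{-W}]\ge1-\kappa\eta .
$$

This is clear if $W\equiv0$. Otherwise write $-W=uV$ with $u>0$, $\mathbb EV=0$ and $\mathbb EV^2=1$.

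A standardized Bernoulli$(\tau)$ variable has fourth moment $\kappa-3$. By independence,

$$
\mathbb EV^4=3+(\kappa-6)\frac{\sum w_i^4}{(\sum w_i^2)^2}\le\max(3,\kappa-3)\le k,
$$

where $k:=\kappa-1$ and we used $\kappa\ge4$. Hölder's inequality gives $1\le(\mathbb E|V|)^{2/3}k^{1/3}$. Hence $\mathbb EV_+=\tfrac12\mathbb E|V|\ge1/(2\sqrt k)$.

Since $\Pr[A^c]\le\eta$ and $k\eta\le1/16$, Hölder's inequality also gives

$$
a:=\mathbb E[V_+\mathbf 1_{A^c}]\le\frac{(k\eta)^{3/4}}{\sqrt k}\le\frac1{8\sqrt k}.
$$

Therefore

$$
\mathbb E[V\mathbf 1_A]\ge-a,\qquad \mathbb E[V_+^2\mathbf 1_A]\ge\big(\mathbb E[V_+\mathbf 1_A]\big)^2\ge\frac9{64k}\ge\frac1{8k}.
$$

Apply $e^z\ge1+z+z_+^2/2$ and minimize over $u$:

$$
\mathbb E[\mathbf 1_Ae^{uV}]\ge1-\eta-ua+\frac{u^2}{16k}\ge1-\eta-4ka^2 .
$$

Finally, $4ka^2\le4(k\eta)^{3/2}\le k\eta$. The right side is thus at least $1-\kappa\eta$. ∎

### C.4 Proof of part (b)

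Let $K=\lceil4/c^2\rceil$. Fix a request $X$ that is not $K$-safe, and fix weights $w_i\ge-b$. Among the weights exceeding $1$, let $I$ index the $K$ largest, or all of them if there are fewer than $K$.

If $i\notin I$ and $w_i>1$, then $H\ge Kw_i$. Thus $\max(1,|w_i|)\le b+H/K$ for every retained $i\notin I$. Since $t^2=\max(1,|t|)\,h(t)$,

$$
\sum_{i\notin I}w_i^2\le(b+H/K)H=:\Gamma^2,\qquad \Gamma\ge0 .
$$

Because $X$ is not $K$-safe, there is a set $I'$ of at most $K$ retained indices such that $X\vee Z\in\mathcal B$ with probability at least $1/2$ given the event

$$
F=\{Z_i=0\text{ for all }i\in I\cup I'\}.
$$

We have $\Pr[F]\ge(1-\tau)^{2K}$. On $F$, the indices in $I\cup I'$ contribute $-\tau\sum_{i\in I\cup I'}w_i\le Kb$ to $W$, since the weights in $I$ are positive.

The remaining part of $W$ is independent of $F$, is centred, and has variance at most $\Gamma^2/4$. By Chebyshev's inequality, it exceeds $\Gamma$ with probability at most $1/4$. Moreover,

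$$
\Gamma\le\sqrt{bH}+\frac H{\sqrt K}\le\frac b{2c}+cH .
$$

Given $F$, with probability at least $1/4$ we therefore have both $X\vee Z\in\mathcal B$ and $W\le Kb+b/(2c)+cH$. This proves (2) with

$$
\phi=\tfrac14(1-\tau)^{2K}e^{-Kb-b/(2c)},
$$

and Lemma C.2 completes the proof. ∎

## Appendix D. Proofs of the guarantees

Fix $\mathcal A$ and $\mathcal D$. Let $\mathcal B$ consist of the deletions whose retained set $S$ has $\|\mathcal A(S)-\hat{\mathbf x}\|>\Delta$, and put $\rho=\mu_\beta(\mathcal B)$. Calibration passes with probability $(1-\rho)^m$, independently of the request. We will use

$$
\max_{0\le\rho\le1}\rho^r(1-\rho)^m=\frac{r^rm^m}{(r+m)^{r+m}}\le\Big(\frac r{em}\Big)^r, \tag{4}
$$

where the inequality follows from $1-\rho\le e^{-\rho}$.

### D.1 Proof of Theorem 4.1

Fix a request $X$. Let $\bar P$ be the law produced by Step 4. It depends only on $\mathcal D_r$, and we take it as the reference. Let $P_0$ be the law of $\mathcal N(\hat{\mathbf x},\mathcal D_r)$. The output has law

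$$
P=\pi P_0+(1-\pi)\bar P,\qquad\pi=(1-\rho)^m(1-e^{-\varepsilon}).
$$

Since $1-\pi\ge e^{-\varepsilon}$, every event $O$ satisfies $\bar P(O)\le e^\varepsilon P(O)$. In the other direction,

$$
P(O)-e^\varepsilon\bar P(O)\le\pi\big(P_0(O)-e^\varepsilon\bar P(O)\big). \tag{5}
$$

Suppose $g(X)<1-\eta$. The model trained in Step 4 then lies within $\Delta$ of $\hat{\mathbf x}$ with probability at least $\eta$. Definition 2.2 gives

$$
\bar P(O)\ge\eta\,e^{-\varepsilon_0}\big(P_0(O)-\delta_0\big)_+=e^{-\varepsilon}\big(P_0(O)-\delta_0\big)_+ ,
$$

so the right side of (5) is at most $\delta_0$. For every other request, it is at most $(1-\rho)^m$. Hence

$$
\mathbb E_X\,\mathsf H_\varepsilon(P,\bar P)\le\delta_0+(1-\rho)^m\,\mu_\alpha(g\ge1-\eta).
$$

Theorem 4.4(a) and (4) give the result. ∎

### D.2 Proof of Theorem 4.2

Take $K$ and $\phi$ from Theorem 4.4. Call $\mathbf z\in\mathbb R^d$ a *centre* of $\mathcal D_r$ if there is $I\subseteq\mathcal D_r$ with $|I|\le K$ such that, for every $I'\subseteq\mathcal D_r$ with $|I'|\le K$,

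$$
\Pr\nolimits_{S\sim\mathcal T_\tau(\mathcal D_r)}\big[\|\mathcal A(S)-\mathbf z\|\le\Delta\;\big|\;I\cup I'\subseteq S\big]>\tfrac12 .
$$

Any two centres are within $2\Delta$ of each other. Indeed, let $\mathbf z_1,\mathbf z_2$ have witnesses $I_1,I_2$, and condition on $I_1\cup I_2\subseteq S$. Each of the events $\|\mathcal A(S)-\mathbf z_i\|\le\Delta$ then has probability above $1/2$, so some $S$ satisfies both.

The set of centres is determined by the values of $\mathcal A$ on subsets of $\mathcal D_r$. It is a finite union of intersections of closed balls, and hence compact. Let $\bar{\mathbf x}$ be its lexicographically smallest point, or $\mathcal A(\mathcal D_r)$ if it is empty. The reference is $\mathcal N(\bar{\mathbf x},\mathcal D_r)$. When calibration fails, the scheme computes $\bar{\mathbf x}$ and returns a sample from this reference.

If the request is $K$-safe, then $\hat{\mathbf x}$ is a centre, so $\|\hat{\mathbf x}-\bar{\mathbf x}\|\le2\Delta$. By convexity, the output and the reference then have $\mathsf H_\varepsilon\le\delta_0$. For every other request, $\mathsf H_\varepsilon\le(1-\rho)^m$. By Theorem 4.4(b) and (4), the average over requests is at most

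$$
\delta_0+(1-\rho)^m(\rho/\phi)^r\le\delta_0+\Big(\frac r{e\phi m}\Big)^r. \qquad ∎
$$

### D.3 Proof of Corollary 4.3

The lower bound is Theorem 3.2. For the upper bound, let $\mathcal N$ add Gaussian noise of covariance $\sigma^2I_d$, with $\sigma$ large enough to make it an $(\varepsilon,\delta/2)$ noisy phase of radius $2\Delta$. The scheme of Theorem 4.2 is then $(\varepsilon,\delta)$-sound with

$$
m=\Big\lceil\frac r{e\phi}\,(2/\delta)^{1/r}\Big\rceil .
$$

On a $\beta$-stable pair, Hoeffding's inequality bounds the probability that calibration fails by $m\,e^{-2n^{1/3}}$, which is at most $1/4$ for large $n$. By Markov's inequality, the noise has norm above $2\sigma\sqrt d$ with probability at most $1/4$. The scheme is therefore $\beta$-responsive with $R=2\sigma\sqrt d$. ∎
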